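# Worst-Case Period Variability in Linearized Networks of Attractively Coupled Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how irregular attractive coupling can make the spike train of a noisy oscillator. We consider identical phase oscillators with independent white noise, in the linear approximation around in-phase synchrony. The interactions vanish at synchrony and are not repulsive at any phase. If each link may have its own interaction function, the optimal bound on the ratio of coupled to uncoupled period variance is exactly $e^q$, where $q$ is the largest input strength per cycle. If all links share one function, we find the worst case up to absolute constants for every such function. When a refractory stage admits noise, the worst case is unbounded and grows logarithmically with network size. An integral criterion decides when it stays bounded.

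---

Pacemaker tissues usually keep better time than their constituent cells. Clusters of cardiac myocytes, for instance, beat more regularly as they grow [1]. This effect has been analyzed for all-to-all coupling [2] and for general networks [3–5]. For interactions that depend only on phase differences, Kori, Kawamura, and Masuda [4] expressed the period variance through the eigenmodes of the network. On an undirected network, their expression never exceeds the variance of an isolated oscillator. Long-time phase diffusion obeys the corresponding bound on directed networks too [3]. It is therefore tempting to regard attractive coupling as harmless to precision.

Mori and Kori [6,7] retained the dependence of the interaction on the phase itself. They showed that the period variance then depends on the checkpoint at which spikes are recorded, and they used multi-cycle variances to infer noise and coupling strengths. Their test model has a refractory stage, during which an oscillator receives noise but ignores its partner. Noise stored in this stage affects the periods twice: first when it displaces a spike, and again when the coupling removes the displacement. For a symmetric pair that is never repulsive, their formula limits the resulting increase in variance to a factor of $3/2$.

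Their theory covers pairs and all-to-all networks, whereas the wiring of a tissue is seldom known. This raises a question: *how irregular can attractive coupling make an oscillator when the network is arbitrary?* Floquet theory evaluates the variance of a given system [8], but does not identify the worst one. The results of Refs. [9,10] on noisy consensus assume symmetric or reversible coupling, and concern disagreement between nodes rather than increments at one node.

In this paper, we answer the question within the linear approximation of Ref. [7]. Result I gives the exact worst case when the links may act at different phases. Result II gives it, up to absolute constants, when they share one interaction function. Result III shows that a large loss in the second setting requires both an unbalanced network and a finely tuned coupling strength. We know of no earlier worst-case bounds of this kind for phase-dependent coupling.

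Following Ref. [7], let $t^{(k)}$ be the first time at which the phase of the observed oscillator reaches $2\pi k+\theta_{\rm cp}$. The statistic of interest is the steady-state variance of $m$ cycles,
$$V_m=E[(t^{(k)}-t^{(k-m)}-m\tau)^2],\qquad \tau=2\pi/\omega. \tag{1}$$
We observe oscillator 1 of the network
$$\dot\theta_i=\omega+\sum_{j\ne i}J_{ij}(\theta_i,\theta_j)+Z(\theta_i)\sqrt D\,\xi_i(t),\qquad i=1,\dots,N. \tag{2}$$
The $\xi_i$ are independent standard white noises. All functions are $2\pi$-periodic, $Z\not\equiv0$ is continuous, and $J_{ij}$ is continuously differentiable. Throughout, we assume that the in-phase state is linearly stable and that the coupling is *attractive*, meaning that
$$J_{ij}(\theta,\theta)=0,\qquad g_{ij}(\theta)\equiv\partial_yJ_{ij}(x,y)|_{x=y=\theta}\ge0\quad\text{for all }\theta. \tag{3}$$
The input strengths per cycle are
$$q_i=\frac1\omega\int_0^{2\pi}\sum_{j\ne i}g_{ij}(\theta)\,d\theta. \tag{4}$$
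For the pair in Ref. [7], $2q_i$ is the effective coupling strength $|c|\kappa$.

Writing $\theta_i=\theta_{\rm cp}+\omega t+\Delta_i$ and linearizing gives
$$\dot\Delta=L(\theta_{\rm cp}+\omega t)\Delta+\sqrt D\,Z(\theta_{\rm cp}+\omega t)\xi,\qquad t^{(k)}=k\tau-\Delta_1(k\tau)/\omega. \tag{5}$$
Here $L$ has off-diagonal entries $g_{ij}$ and zero row sums. All statements below concern $V_m$ as computed from Eq. (5) in the limit $k\to\infty$. An isolated oscillator ($N=1$) has $V_m=mv$, where
$$v=\frac D{\omega^3}\int_0^{2\pi}Z(\theta)^2d\theta. \tag{6}$$
This is $2aD$ in the notation of Ref. [7].

*Result I.* For every $Z$, $\theta_{\rm cp}$, $m\ge1$, and $q>0$,
$$\sup V_m=m\,v\,e^{q}. \tag{7}$$
The supremum is over all finite networks and attractive functions $J_{ij}$ with $\max_iq_i\le q$. It is approached by long directed chains. Three oscillators already suffice for $V_1\ge ve^q/32$.

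The proof is in Appendix A. In the extremal chain, each link acts just before the link that feeds it. A phase error therefore waits almost a whole cycle at each oscillator before it is passed on.

*Result II.* Suppose that $J_{ij}=\kappa A_{ij}J$, with $\kappa>0$, weights $A_{ij}\ge0$, and one attractive function $J$. Put $g(\theta)=\partial_yJ(\theta,\theta)$, and assume $g\not\equiv0$.

Consider the arcs of the cycle that carry at most a fraction $\delta$ of $\int g$. Let $w(\delta)$ be the largest fraction of $\int Z^2$ carried by such an arc. Thus $w$ measures how much noise can enter while little coupling acts. Define
$$I(R)=\int_0^{\log_2R}w(2^{-y})\,dy\quad(R\ge1),\qquad I(R)=0\quad(R<1). \tag{8}$$
Then every network satisfies
$$\frac{V_m}v\le m+52+48\,I\big(\min\{N,q_1\}\big). \tag{9}$$
Conversely, for every such $J$, every $Z$ and $\theta_{\rm cp}$, and every $R\ge1$, there is a directed chain with $N\le R$ and $\max_iq_i\le R$ such that, for all $m$,
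$$\frac{V_m}v\ge m-3+\frac{I(R)}{6400}. \tag{10}$$
This lower bound persists when $\kappa$ is multiplied by any factor in $[1,1+1/R]$.

The same function $I(R)$ thus governs the worst case whether we restrict the size of the network or only the input to the observed oscillator. For any fixed $m$ and checkpoint, we obtain the following classification.

(i) No network has $V_m>mv$ if and only if $Z^2$ is proportional to $g$.

(ii) The variance $V_m$ is bounded over all networks if and only if
$$\int_0^1\frac{w(\delta)}{\delta}\,d\delta<\infty. \tag{11}$$

(iii) Over networks of at most $N$ oscillators, the supremum of $V_m/v-m$ has order $\log N$ as $N\to\infty$ if and only if $g$ vanishes on an arc on which $Z\not\equiv0$.

Equation (9) is proved in Appendices B and C, and Eq. (10) and statement (i) in Appendix D. Statement (ii) follows directly from the two bounds. For (iii), note that $I(R)/\log_2R\to w(0+)$. By compactness, $w(0+)$ is the largest fraction of $\int Z^2$ on an arc where $g\equiv0$.

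*Result III.* In the setting of Result II, suppose that the network is balanced, that is, $\sum_jA_{ij}=\sum_jA_{ji}$ for all $i$. Then
$$V_m\le(m+2)v. \tag{12}$$
For any fixed weights, balanced or not, and any $\kappa_0>0$ and $R\ge1$,
$$V_1/v\le94+24\,I(R) \tag{13}$$
holds for all $\kappa\in[\kappa_0,2\kappa_0]$ outside a set of length at most $\kappa_0/R$. Both statements are proved in Appendix B.

We illustrate these results with the phase model of Ref. [7]. There $Z=1$, while $g=\sin^2\theta$ on $[0,\pi]$ and $g=0$ on $[\pi,2\pi]$. Half of the noise enters during the refractory stage, so
$$\tfrac12\log_2R\le I(R)\le\log_2R.$$
Networks of these very oscillators can therefore have an arbitrarily large ratio $V_1/v$, with a worst case of order $\log N$. Undirected networks, including the all-to-all one, are balanced and cannot exceed $3$.

The refractory stage is essential. If $g$ is smooth and its zeros have order at most $k$, an arc of length $l$ carries at least a constant times $l^{k+1}$ of $\int g$. Then $w(\delta)=O(\delta^{1/(k+1)})$, and Eq. (11) holds.

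The mechanism is visible for one oscillator driven by another. With the functions above and $\theta_{\rm cp}=0$, Eq. (D3) gives $V_1\to2v$ at strong coupling. The follower spikes with its own refractory noise uncorrected, and then exchanges that noise for the leader's. Our chains repeat this exchange at many oscillators, separated by accurate delay lines. Each repetition blurs the timing, so the next must operate on a coarser time scale. The logarithm counts the available scales.

The limitations are as follows. First, the weak-noise approximation is made for each fixed network, and we do not estimate how small $D$ must be as $N$ grows. Second, the chains behind Eq. (10) have strong links, for which Eq. (2) need not approximate a given limit-cycle system. Equation (7), in contrast, is sharp at weak coupling as well. Third, interactions that are repulsive during part of the cycle are excluded. The numerical constants in Eqs. (9), (10), and (13) have not been optimized.

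Finally, we return to inference. If $v$ is known, for example from dispersed cells, Result I gives
$$\max_iq_i\ge\ln\frac{V_m}{mv}. \tag{14}$$
This uses one spike train and no knowledge of the wiring or the size of the network. It is informative when $V_m>mv$, and then no larger function of this ratio is a valid bound. Likewise, observing $V_m>(m+2)v$ excludes every balanced network with a common attractive interaction.

In summary, attractive coupling alone can produce a large period variance in the linearized model. The worst loss is exponential in the coupling strength when links act at different phases, and at most logarithmic when they share an interaction function.

## Appendix A: Derivation of Eq. (7)

We use row vectors, except for $\Delta$ and $\xi$. The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $\|\cdot\|$, and $\mathbf e_i$ is a coordinate vector.

**Random-walk representation.** We use the standard duality between linear consensus and random walks. Let
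$$\dot{\mathbf u}(t)=\mathbf u(t)L(\theta_{\rm cp}-\omega t),\qquad \mathbf u(0)=\mathbf e_1.$$
This is the distribution of a walker that starts at 1 and jumps from $i$ to $j$ at rate $g_{ij}(\theta_{\rm cp}-\omega t)$. Solving Eq. (5) with $\Delta(0)=0$ gives
$$\Delta_1(k\tau)=\sqrt D\int_0^{k\tau}Z(\theta_{\rm cp}-\omega t)\,\mathbf u(t)\xi(k\tau-t)\,dt.$$
Let $P_t$ be the walker's transition matrix from time $t$ to $t+\tau$. Its $i$th diagonal entry is at least $e^{-q_i}$, the probability of no jump. By periodicity, $\mathbf u(t+n\tau)=\mathbf u(t)P_t^n$. The Itô isometry therefore yields
$$\frac{V_m}v=\big\langle W_m(\mathbf u(t),P_t)\big\rangle,\qquad W_m(\mathbf x,P)=\sum_{n\ge0}|\mathbf x_n-\mathbf x_{n-m}|^2. \tag{A1}$$
Here $\mathbf x_n=\mathbf xP^n$ for $n\ge0$, and $\mathbf x_n=0$ for $n<0$. The brackets denote the average over $t\in[0,\tau]$ with density proportional to $Z(\theta_{\rm cp}-\omega t)^2$.

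**Upper bound.** Put $\alpha=e^{-q}$. It suffices to prove
$$W_m(\mathbf x,P)\le m/\alpha \tag{A2}$$
for every probability vector $\mathbf x$ and every stochastic matrix $P$ with $P_{ii}\ge\alpha$.

Fix $0<r<1$, and set
$$S=rP,\qquad \Sigma=\sum_{n\ge0}S^n(S^n)^{\mathsf T},\qquad M=(\mathrm{Id}-S)\Sigma.$$
Expanding the squares gives
$$W_m(\mathbf x,S)=2\mathbf x(\mathrm{Id}-S^m)\Sigma\mathbf x^{\mathsf T}=2\sum_{l=0}^{m-1}\mathbf xS^lM\mathbf x^{\mathsf T}. \tag{A3}$$
In particular, $2M_{ii}=W_1(\mathbf e_i,S)>0$. Since $S\Sigma S^{\mathsf T}=\Sigma-\mathrm{Id}$, we have $M+SM^{\mathsf T}=\mathrm{Id}$, or
$$M_{ij}=\delta_{ij}-r\sum_kP_{ik}M_{jk}. \tag{A4}$$

Let $\mu=\max_{i,j}|M_{ij}|$. By Eq. (A4), the off-diagonal entries have modulus at most $r\mu$. Hence $\mu=M_{ii}$ for some $i$. For this $i$,
$$\mu\le1-rP_{ii}\mu+r(1-P_{ii})\mu\le1+r(1-2\alpha)\mu.$$
Equation (A3) now gives
$$W_m(\mathbf x,S)\le2m\mu\le\frac{2m}{1-r+2r\alpha}.$$
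Fatou's lemma as $r\to1$ proves Eq. (A2).

**Sharpness.** For $j<N$, let oscillator $j$ receive input only from $j+1$, through
$$J_{j,j+1}(x,y)=g_j(x)\sin(y-x).$$
Choose a smooth $g_j\ge0$ with $q_j=q$ such that $g_j(\theta_{\rm cp}-\omega t)$ is supported, modulo $\tau$, in the window
$$1-\frac jN<\frac t\tau<1-\frac{j-1}N.$$
When the walker reaches $j+1$, the window of that oscillator has already passed. Until it reaches $N$, it therefore takes one step per period with probability $1-\alpha$, and otherwise stays.

Fix $t\in[0,\tau)$ and $n$. For large $N$, the windows of $1,\dots,n+1$ all begin after $t$. Thus $\mathbf u(t+n\tau)$ is the distribution of $1+Y_n$, where $Y_n$ is binomial with parameters $n$ and $1-\alpha$.

Put $\chi(k)=\alpha+(1-\alpha)e^{ik}$. The lemma of Fatou and Parseval's identity give
$$\liminf_{N\to\infty}\frac{V_m}v\ge\int_{-\pi}^{\pi}\frac{2(1-\operatorname{Re}\chi^m)}{1-|\chi|^2}\frac{dk}{2\pi}
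=\frac1{\alpha(1-\alpha)}E\int_{-\pi}^{\pi}\frac{1-\cos kY_m}{1-\cos k}\frac{dk}{2\pi}.$$
The last integral is the Fejér integral and equals $Y_m$. The right-hand side is therefore $m/\alpha$, which proves Eq. (7).

**Three oscillators.** Let $1,2,3$ receive input of strength $q$ from $2,3,1$, respectively. Give them disjoint windows in the order $3,2,1$, inside a final part of $[0,\tau]$ of weight at most $1/2$.

A walker that jumps at every opportunity occupies $1,2,3,2,3,\dots$ at times $0,\tau,2\tau,\dots$. It departs from this route within $n$ periods with probability at most $2n\alpha$. Hence, for $t$ before the windows, $|\mathbf x_n-\mathbf x_{n-1}|^2\ge1/2$ whenever $0\le n\le1/(8\alpha)$. Equation (A1) gives $V_1/v\ge1/(32\alpha)$.

## Appendix B: Upper bounds for a common interaction function

Define
$$Q=\frac1\omega\int_0^{2\pi}L(\theta)\,d\theta,\qquad \mathbf p(s)=\mathbf e_1e^{sQ},\qquad
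s(t)=\frac{\int_0^tg(\theta_{\rm cp}-\omega t')\,dt'}{\int_0^\tau g(\theta_{\rm cp}-\omega t')\,dt'}.$$
All the matrices $L(\theta)$ are multiples of $Q$, so $\mathbf u(t)=\mathbf p(s(t))$. Let $\nu$ be the distribution of $s(t)\in[0,1]$ under the average in Eq. (A1). Then
$$\frac{V_m}v=\int W(x)\,\nu(dx),\qquad
W(x)=\sum_{n=0}^{m-1}|\mathbf p(x+n)|^2+\sum_{n\ge0}|\mathbf p(x+n+m)-\mathbf p(x+n)|^2. \tag{B1}$$
The vector $\mathbf p(s)$ converges exponentially, which justifies the differentiations and rearrangements below. Direct subtraction gives
$$W(x)-W(x+1)=2|\mathbf p(x)|^2-2\mathbf p(x)\cdot\mathbf p(x+m)\le2. \tag{B2}$$

Every interval of length $\delta$ has $\nu$-measure at most $w(\delta)$. Conversely, some such interval has measure at least $w(\delta)/2$, because the checkpoint cuts an arc into at most two pieces. Since $w$ is nondecreasing and at most 1, we also have
$$I(R)\le\log_2R,\qquad I(RR')\le I(R)+I(R')\qquad(R,R'\ge1).$$

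**Step 1: a two-walker inequality.** Put $B(\mathbf x,\mathbf y)=\mathbf xQ\cdot\mathbf y-\mathbf x\cdot\mathbf yQ$. For arbitrary real vectors,
$$\int_0^\infty|B(\mathbf xe^{sQ},\mathbf ye^{sQ})|\,ds\le\sum_{j\ne k}|x_j||y_k|\le\|\mathbf x\|\|\mathbf y\|. \tag{B3}$$
The proof uses antisymmetrization, as in the work of Karlin and McGregor [11]. Let $\Omega_{jk}=x_jy_k-x_ky_j$, evaluated on the evolving vectors. Then
$$\dot\Omega=Q^{\mathsf T}\Omega+\Omega Q,\qquad B=\sum_{j\ne k}Q_{jk}\Omega_{jk}.$$
The off-diagonal entries of $Q$ are nonnegative. Hence, almost everywhere,
$$\frac d{ds}|\Omega_{jk}|\le\sum_lQ_{lj}|\Omega_{lk}|+\sum_l|\Omega_{jl}|Q_{lk}.$$
Sum over $j\ne k$, using $\Omega_{jj}=0$ and the zero row sums of $Q$:
$$\frac d{ds}\sum_{j\ne k}|\Omega_{jk}|\le-2\sum_{j\ne k}Q_{jk}|\Omega_{jk}|\le-2|B|.$$
Integration proves Eq. (B3).

**Step 2: two integral estimates.** For $s_0,t\ge0$,
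$$\int_{s_0}^\infty|\mathbf p(s+t)-\mathbf p(s)|^2ds\le\frac t2\|\mathbf p(s_0+t)-\mathbf p(s_0)\|\le t, \tag{B4}$$
$$\int_{s_0}^{s_0+1}W(x)\,dx\le m. \tag{B5}$$

For Eq. (B4), take $\mathbf x(s)=\int_0^t\mathbf p(s+r)\,dr$ and $\mathbf y=\dot{\mathbf x}$. Then
$$B(\mathbf x,\mathbf y)=2|\mathbf y|^2-\frac d{ds}(\mathbf x\cdot\mathbf y).$$
Integrating and applying Eq. (B3) gives
$$2\int_{s_0}^\infty|\mathbf y|^2ds\le\Big[\sum_{j\ne k}|x_j||y_k|-\mathbf x\cdot\mathbf y\Big]_{s=s_0}\le t\|\mathbf y(s_0)\|.$$

For Eq. (B5), define
$$F(t)=\int_{s_0}^{s_0+t}|\mathbf p(s)|^2ds+\int_{s_0}^\infty|\mathbf p(s+t)-\mathbf p(s)|^2ds.$$
The integral to be bounded is $F(m)$, and $F(0)=0$. With $\mathbf p_+=\mathbf p(s+t)$, we have
$$2(\mathbf p_+-\mathbf p)\cdot\dot{\mathbf p}_+=\frac d{ds}\big(|\mathbf p_+|^2-\mathbf p\cdot\mathbf p_+\big)+B(\mathbf p,\mathbf p_+).$$
Consequently, by Eq. (B3),
$$F'(t)=\mathbf p(s_0)\cdot\mathbf p(s_0+t)+\int_{s_0}^\infty B(\mathbf p,\mathbf p_+)\,ds\le1.$$

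**Step 3: second differences.** Equation (B5) controls only the mean of $W$, whereas $\nu$ may have atoms. We therefore need to control $W$ on every scale.

Put $b=\|\dot{\mathbf p}(1)\|$ and $d_h=2\min\{1,hb\}$. Stochastic matrices contract the $\ell^1$ norm, so
$$\|\mathbf p(s+r)-\mathbf p(s)\|\le d_h\qquad(s\ge1,\ 0\le r\le2h).$$
Define
$$C_h(s,u)=\mathbf p(s+h)\cdot\mathbf p(u+h)+\mathbf p(s-h)\cdot\mathbf p(u-h)-2\mathbf p(s)\cdot\mathbf p(u).$$
Differentiating $\mathbf p(s+r)\cdot\mathbf p(u-r)+\mathbf p(s-r)\cdot\mathbf p(u+r)$ in $r$ shows that
$$\begin{aligned}
C_h(s,u)={}&[\mathbf p(s+h)-\mathbf p(s-h)]\cdot[\mathbf p(u+h)-\mathbf p(u-h)]\\
&+\int_0^hB\big(\mathbf p(s+r)-\mathbf p(s-r),\,\mathbf p(u-r)\big)\,dr\\
&+\int_0^hB\big(\mathbf p(s-r),\,\mathbf p(u-r)-\mathbf p(u+r)\big)\,dr.
\end{aligned}$$
Set $u=s+l$ with $l\ge0$, and integrate absolute values over $s\ge1+h$. The first term contributes at most $hd_h$, by the Cauchy–Schwarz inequality and Eq. (B4). Each of the others contributes at most $hd_h$, by Eq. (B3).

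Write $\delta_h^2W(x)=W(x+h)+W(x-h)-2W(x)$. Equation (B1) gives
$$\delta_h^2W(x)=2\sum_{n\ge0}\big[C_h(x+n,x+n)-C_h(x+n,x+n+m)\big].$$
Therefore
$$\int_{s_0}^{s_0+1}|\delta_h^2W(x)|\,dx\le12hd_h\qquad(s_0\ge1+h). \tag{B6}$$

**Step 4: summation over scales.** We apply a standard dyadic smoothing argument. Let $\Lambda_h(x)=(h-|x|)_+/h^2$, the convolution of two uniform densities of width $h$. For $0<h\le1$, put
$$\overline W(h)=\int(\Lambda_h*W)(2+x)\,\nu(dx).$$
Equation (B5) gives $\overline W(1)\le m$. Moreover,
$$\Lambda_{2h}*W-\Lambda_h*W=\tfrac14\Lambda_h*\delta_h^2W.$$
The function $y\mapsto\int\Lambda_h(2+x-y)\,\nu(dx)$ is at most $w(h)/h$. For $h\le1/2$, it vanishes outside $[3/2,7/2]$. Applying Eq. (B6) on two unit intervals gives
$$|\overline W(2h)-\overline W(h)|\le6w(h)d_h.$$
Summing over scales, we obtain
$$\overline W(2^{-K})\le m+12\sum_{k=1}^Kw(2^{-k})\min\{1,2^{-k}b\}. \tag{B7}$$
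The terms with $2^k\le b$ sum to at most $I(b)$, and the others to at most 2. Letting $K\to\infty$ and using Eq. (B2) twice yields
$$V_m/v\le m+28+12I(b).$$

We have $b\le\|\dot{\mathbf p}(0)\|=2q_1$, and Appendix C proves $b\le4N^4$. Hence $I(b)\le2+4I(\min\{N,q_1\})$, which proves Eq. (9).

**Balanced networks.** In this case $e^{sQ}$ is doubly stochastic and contracts the Euclidean norm. Every term of $W(x)$ is then nonincreasing. Equations (B2) and (B5) give
$$W(x)\le W(0)\le W(1)+2\le m+2,$$
which proves Eq. (12).

**Variation of the coupling strength.** Take $m=1$, $K=\lceil\log_2R\rceil$, and $h=2^{-K}$. Replacing $\kappa_0$ by $\lambda\kappa_0$, with $\lambda\in[1,2]$, replaces $\mathbf p(s)$ by $\mathbf p(\lambda s)$ and leaves $\nu$ unchanged. Call the resulting function $W^\lambda$, and put $\Phi_r(s)=|\mathbf p(s+r)-\mathbf p(s)|^2$.

For $y\in[2,3]$ and $|r|\le h$, two uses of $|\mathbf a+\mathbf b|^2\le2|\mathbf a|^2+2|\mathbf b|^2$ give
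$$W^\lambda(y)\le2W^\lambda(y+r)+8\sum_{n\ge0}\Phi_{\lambda r}(\lambda(y+n)).$$
Set $y=2+x$ and average with $\Lambda_h(r)\,dr\,\nu(dx)$. By Eqs. (B2) and (B7),
$$\frac{V_1}v\le6+24I(2^K)+X(\lambda),\qquad
X(\lambda)=\frac8h\int\nu(dx)\int_{-2h}^{2h}dr\sum_{n\ge0}\Phi_r(\lambda(2+x+n)).$$
For $s\ge2$, the sum of $1/(y+n)$ over $s/2\le y+n\le s$ is at most 2. Thus Eq. (B4) gives
$$\int_1^2\sum_{n\ge0}\Phi_r(\lambda(y+n))\,d\lambda\le2\int_2^\infty\Phi_r(s)\,ds\le2|r|.$$
It follows that $\int_1^2X\,d\lambda\le64h$. Hence $X\le64$ outside a set of length at most $h\le1/R$. Since $I(2^K)\le I(R)+1$, Eq. (13) follows.

## Appendix C: A derivative bound independent of the link strengths

We prove $b\le4N^4$ for $N\ge2$; the case $N=1$ is trivial. We use the theorem of Dmitriev and Dynkin [12]: every eigenvalue $\lambda\ne1$ of an $N\times N$ stochastic matrix satisfies
$$|\arg(1-\lambda)|\le\pi/2-\pi/N.$$
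Applied to $\mathrm{Id}+\epsilon Q$ for small $\epsilon>0$, it places the nonzero eigenvalues of $Q$ in the sector
$$\pi/2+\pi/N\le\arg z\le3\pi/2-\pi/N. \tag{C1}$$

Choose $\boldsymbol\sigma\in\{\pm1\}^N$ with $b=\dot{\mathbf p}(1)\cdot\boldsymbol\sigma$, and define
$$H(z)=z\,\mathbf e_1(z-Q)^{-1}\boldsymbol\sigma^{\mathsf T}.$$
For $\operatorname{Re}z>0$, this is $z$ times the Laplace transform of $\mathbf p(s)\cdot\boldsymbol\sigma$. Hence $|H(z)|\le|z|/\operatorname{Re}z$ there. The rational function $H$ is therefore regular at $0$ and $\infty$. It has at most $N$ poles, counted with multiplicity, all in the sector (C1).

We extend this bound slightly into the left half-plane by a Bernstein–Walsh type argument. Put $\eta=N^{-2}$ and substitute $z=e^{i(\pi/2-\eta)}y^2$. For real $y$, we have $|H|\le1/\sin\eta$. There are at most $N$ poles $y_j$ in the upper half-plane, and their arguments satisfy
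$$\frac\pi{2N}+\frac\eta2\le\beta_j\le\frac\pi2.$$
The maximum principle, applied to $H\prod_j(y-y_j)/(y-\bar y_j)$, gives
$$|H|\le\frac1{\sin\eta}\prod_j\frac{|y-\bar y_j|}{|y-y_j|}\qquad(\operatorname{Im}y>0).$$
On the ray $\arg y=\eta$, each factor is largest at $|y|=|y_j|$. Since $\beta_j-\eta\ge1/N$, each factor is at most
$$\frac{\sin[(\beta_j+\eta)/2]}{\sin[(\beta_j-\eta)/2]}\le\frac{\beta_j+\eta}{\beta_j-\eta}\le1+\frac2N.$$
Thus $|H|\le e^2/\sin\eta$ on the ray $\arg z=\pi/2+\eta$. By conjugation, the same holds on $\arg z=-\pi/2-\eta$.

Finally, $b=(2\pi i)^{-1}\oint e^zH(z)\,dz$, where the contour surrounds the poles. Deform it to these two rays, on which $|e^z|=e^{-|z|\sin\eta}$. We obtain
$$b\le\frac{e^2}{\pi\sin^2\eta}\le4N^4.$$

## Appendix D: Construction of irregular chains

In a directed chain, the walker generated by $Q$ visits $1,2,\dots,N$ in order and then stays at $N$. Its holding times are independent exponential variables. Their means can be prescribed freely through the weights $A_{j,j+1}$.

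**Proof of Eq. (10).** For $R<2^{16}$, an isolated oscillator suffices. Otherwise, set
$$K=\Big\lfloor\frac{\log_2R-10}6\Big\rfloor,\qquad N_0=240K\,16^{K+1},\qquad \epsilon_j=4^{j-K-2}\quad(1\le j\le K).$$
The chain consists of $K$ blocks followed by one terminal oscillator. Block $j$ has $N_0$ *relays*, each with mean holding time $l_j/N_0$, followed by one *trap* with mean holding time $\epsilon_j$. The delays $l_j\in[1,2)$ are chosen below.

The size is $N=K(N_0+1)+1\le2^{6K+10}\le R$. All rates are at most $N_0$, so they remain at most $R$ after multiplication by any $\lambda\in[1,1+1/R]$.

Let $T_j$ be the arrival time at trap $j$ for $\lambda=1$. Then
$$\operatorname{Var}T_j\le\frac{4K}{N_0}+\sum_{i<j}\epsilon_i^2\le\frac{\epsilon_j^2}{60}+\frac{\epsilon_j^2}{15}=\frac{\epsilon_j^2}{12}. \tag{D1}$$
Choose intervals $[x_j,x_j+\epsilon_j]\subset[0,1]$ of $\nu$-measure at least $w(\epsilon_j)/2$. Then choose the $l_j$ successively so that
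$$E[T_j]+\epsilon_j/2=n_j+x_j$$
for positive integers $n_j$. We bound Eq. (B1) from below one coordinate at a time, with $\mathbf p(s)$ replaced by $\mathbf p(\lambda s)$.

*The traps.* Let $x\in[x_j,x_j+\epsilon_j]$ and $s=\lambda(n_j+x)$. Since $n_j+x\le3K$ and $3K/R\le\epsilon_1/2$,
$$E[T_j]+\epsilon_j/2\le s\le E[T_j]+2\epsilon_j.$$
By Eq. (D1) and Chebyshev's inequality, $|T_j-E[T_j]|\le\epsilon_j/2$ with probability at least $2/3$. The holding time in the trap is independent of $T_j$. Thus the trap is occupied at time $s$ with probability at least
$$\tfrac23e^{-5/2}>0.054.$$
On the other hand, $s-\lambda m\le E[T_j]-7/8$, because $\epsilon_j\le1/16$. By Chebyshev's inequality, the occupation probability at that earlier time is below $0.001$; it is taken as zero at negative times. The squared difference exceeds $1/400$. Trap $j$ therefore contributes at least $w(\epsilon_j)/800$ to $V_m/v$.

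*The terminal oscillator.* Let $T$ be its arrival time, and let $n_*$ be the least $n\ge0$ with $\lambda(x+n)\ge T$. Primes denote independent copies. The contribution of this coordinate is
$$\sum_{n\ge0}\Pr(n_*\le n<n_*+m)^2=E\big[(m-|n_*-n_*'|)_+\big]\ge m-1-E|T-T'|.$$
This is at least $m-2$, since $\operatorname{Var}T\le13\epsilon_K^2/12<1/2$.

Adding the contributions gives
$$\frac{V_m}v\ge m-2+\frac1{800}\sum_{k=2}^{K+1}w(4^{-k}). \tag{D2}$$
By monotonicity of $w$, the sum is at least $\frac12I(2^{2K+4})-2$. Since $\log_2R\le4(2K+4)$, it is at least $I(R)/8-2$. This proves Eq. (10).

**Proof of statement (i).** The normalized integral of $Z(\theta_{\rm cp}-\omega t')^2$ over $[0,t]$ lies between $\nu([0,s(t)))$ and $\nu([0,s(t)])$. Hence $\nu$ is uniform exactly when this integral equals $s(t)$ for all $t$, that is, when $Z^2\propto g$. In that case, Eq. (B5) gives $V_m\le mv$.

For the converse, consider first a pair in which oscillator 1 is driven with strength $q$. Then $\mathbf p(s)=(e^{-qs},1-e^{-qs})$. With $\alpha=e^{-q}$, summation of Eq. (B1) gives $W=f$, where
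$$f(x)=m+(1-\alpha^m)\left[\frac{4e^{-2qx}}{1-\alpha^2}-\frac{2e^{-qx}}{1-\alpha}\right]. \tag{D3}$$
Extend $f$ periodically from $[0,1)$. Its mean is $m$. For $\beta=2\pi ik$ with integer $k\ne0$,
$$\int_0^1f(x)e^{-\beta x}dx=\frac{2(1-\alpha^m)\beta}{(q+\beta)(2q+\beta)}\ne0. \tag{D4}$$

Now let the walker pass through $N_0$ equal relays, of total mean delay $l\in[1,2]$, before it reaches this pair. As $N_0\to\infty$, the delay converges in probability to $l$. For $x-l\notin\mathbb Z$, the last two coordinates of $\mathbf p(x+n)$ converge to those of the pair started at time $l$.

Suppose that $V_m\le mv$ for all chains. Fatou's lemma then gives
$$\int f(x-l)\,\nu(dx)\le m\quad\text{for almost every }l.$$
The average of the left-hand side over $l$ is $m$, so equality holds almost everywhere. By Eq. (D4), every Fourier coefficient of $\nu$ with $k\ne0$ vanishes. Thus $\nu$ is uniform, and $Z^2\propto g$.
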